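# The Sample Cost of Polynomial Time in Graph Based Anomaly Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hara et al. (2015) gave a spectral condition under which a convex quadratic program localizes faulty sensors consistently. We show that, under standard hardness assumptions, polynomial time has a cost in samples even when this condition holds. Consider Gaussian covariance graphs with bounded spectrum, $d$ sensors, $k=\lfloor d^\alpha\rfloor$ healthy sensors ($0<\alpha<1$), a fixed relative margin, and a signal level $\mu=d^{-\beta}\le1$ polynomially smaller than $k/\sqrt d$. Up to factors $d^{o(1)}$, the optimal sample size is $k^{3/2}/\mu^2$, whereas in polynomial time it is $k\min\{k,\sqrt d\}/\mu^2$. The latter lower bound assumes the planted clique conjecture for $\alpha\le1/2$ and its partite version otherwise. We also give a class with at most $d^\varepsilon$ faults on which $O(\log d)$ samples suffice, but polynomial-time methods need more than $d^{3/2-\varepsilon}$ unless NP = RP. All lower bounds also hold for Gaussian graphical models.

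## 1 Introduction

In anomaly localization, one compares current sensor readings with healthy reference readings and reports which sensors are responsible for the difference. Idé et al. [1] approached the task by comparing two dependency graphs. Hara et al. [2] observed that the healthy sensors form an independent set of the difference graph. They proved the consistency of an exponential-time exact method and, under a spectral condition, of a convex quadratic program (QP). The condition is a weighted, strict form of Luz's criterion for the stability number [3]. The formulation was later extended to nonparametric data [4].

On the side of lower bounds, Gangrade et al. [5] studied the sample size needed to detect a change of graph structure. Computational barriers are known for submatrix problems [6, 7] and for Gaussian graph testing [8]. These results do not address the spectral condition, whose purpose is to make the optimization easy. This leaves a question: once the convex relaxation is exact on the true graph, can a polynomial-time method be as economical with data as exhaustive search?

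This paper gives two negative answers. First, when the healthy sensors are a polynomially small minority, we determine the optimal exponents of the sample size for covariance graphs, with and without a time limit (Table 1). Under planted clique conjectures they differ, however large the constant margin in the spectral condition is. Second, when the faulty sensors are few, we construct a class with an exponential gap, assuming only NP ≠ RP.

**Table 1:** Optimal sample sizes for the covariance graph. The first two rows are under Assumption 3 and omit factors $d^{o(1)}$. The last row has constant $\mu$ and $\delta=1$.

| Instances | Any method | Polynomial time | Hardness assumption |
|---|---|---|---|
| $k\le\sqrt d$ | $k^{3/2}/\mu^2$ | $k^2/\mu^2$ | planted clique |
| $k>\sqrt d$ | $k^{3/2}/\mu^2$ | $k\sqrt d/\mu^2$ | partite planted clique |
| class of Section 3.3 | $O(\log d)$ | between $d^{3/2-\varepsilon}$ and $O(d^{3/2}\log d)$ | NP ≠ RP |

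## 2 Graph-based Anomaly Localization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms, and $\circ$ for the entrywise product.

### 2.1 Problem Definition

Let $\Lambda_{\rm A},\Lambda_{\rm B}\in\mathbb R^{d\times d}$ be symmetric matrices with eigenvalues in $[1/2,2]$. They represent the reference and target distributions. Put $\Delta=\Lambda_{\rm B}-\Lambda_{\rm A}$ and $\Gamma_{ij}=|\Delta_{ij}|$. The sensors are split into a healthy set $\mathcal I$ of size $k$ and a faulty set $\mathcal J$. The following are the population conditions of [2, Theorem 2].

**Assumption 1 (Neighborhood Preservation)** *$\Gamma_{ij}=0$ for all $i,j\in\mathcal I$.*

**Assumption 2 (Spectral Condition)** *For parameters $\mu,\delta>0$,*
$$\lambda_{\min}(\Gamma)>-\mu,\qquad \min_{j\in\mathcal J}\sum_{i\in\mathcal I}\Gamma_{ji}\ge(1+\delta)\mu .$$

Let $\mathcal M(d,k,\mu,\delta)$ be the class of such instances, and put $\gamma=\min\{\delta,1\}\mu$. In this class the QP recovers $\mathcal I$ from the true $\Gamma$, so the noiseless problem is easy.

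**Problem 1** *Recover $\mathcal I$ from $n$ independent samples of each distribution.*

The *worst-case success probability* of a method is the infimum, over the class, of the probability that it returns exactly $\mathcal I$. In our lower bounds the method may know $k$, $\mu$ and $\delta$.

### 2.2 Graph Representation of Data

For the *covariance graph*, the data follow $\mathcal N(0,\Lambda)$. For the *Gaussian graphical model* (GGM), they follow $\mathcal N(0,\Lambda^{-1})$. We keep the signs of the covariances, whereas [2] discards them. All our hard instances have $\Lambda_{\rm A}=I$, so both conventions give them the same $\Gamma$.

### 2.3 Hardness Assumptions

Let $H_0$ be the random graph $G(N,1/2)$, and let $H_1$ be this graph with a planted clique of size $K$, where $K$ divides $N$. In the *ordinary* version the clique is uniformly random. In the *partite* version [9], it has one uniformly random vertex in each of $K$ known parts of equal size.

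**Conjecture 1 (Planted Clique [9, 10])** *If $K\le N^{1/2-c}$ for a constant $c>0$, then every randomized polynomial-time test of $H_0$ against $H_1$ has error probabilities summing to at least $1-o(1)$.*

As is customary for such reductions, Conjecture 1 and Theorem 3 count real arithmetic and draws from explicit univariate densities as single steps. In Theorem 4, methods are randomized Turing machines reading data rounded to polynomially many digits. Fixed parameters are rational, and the sample size of a polynomial-time method is computable in time polynomial in $d$.

## 3 Limits of Consistent Anomaly Localization

We first give upper bounds and then show how far they can be improved. All proofs are in the supplemental material.

### 3.1 Exact and Semidefinite Methods

Split each dataset in half to obtain independent estimates $\hat\Delta_1,\hat\Delta_2$ of $\Delta$. We use sample covariances for the covariance graph and their inverses for the GGM. Put $W=\hat\Delta_1\circ\hat\Delta_2$. Cross products of this kind are a standard way to remove the bias of squared differences [11].

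The *exact method* minimizes $\sum_{i,j\in\mathcal K}W_{ij}$ over sets of size $k$. The *semidefinite method*, a relaxation of the type studied in [12], solves
$$\min_X\ \langle W,X\rangle\quad\text{s.t.}\quad x=\operatorname{diag}X,\ \ X\succeq xx^\top,\ \ X_{ij}\ge0,\ \ X\mathbf 1=kx,\ \ \mathbf 1^\top x=k, \tag{1}$$
and returns the indices of the $k$ largest entries of $x$.

**Theorem 1** *Let $\mu\le1$. Consider the covariance graph, or the GGM with $n\ge d^2$. There is a universal constant $C$ such that, on $\mathcal M(d,k,\mu,\delta)$, with probability at least $1-C/d$:*

1. *the exact method returns $\mathcal I$ if $n\ge Ck^{3/2}\log d/\gamma^2$;*
2. *the semidefinite method returns $\mathcal I$ if $n\ge Ck\min\{k,\sqrt d\}\log d/\gamma^2$.*

*With a validation step, both statements hold without knowledge of $k$.*

For comparison, the QP guarantee in [2, Theorem 4] needs $n$ of order $d^2\log d/\gamma^2$. It concerns the GGM under further conditions for the graphical Lasso, which we do not impose.

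### 3.2 Lower Bounds with Few Healthy Sensors

**Assumption 3 (Scaling)** *As $d\to\infty$, $k=\lfloor d^\alpha\rfloor$ and $\mu=d^{-\beta}$. The constants $0<\alpha<1$, $\beta\ge0$ and $\delta>0$ are fixed, and $\zeta:=\alpha+\beta-1/2>0$.*

The requirement $\zeta>0$ excludes little. Every instance satisfies $(d-k)\mu^2/k\le\|\Delta_{\mathcal J\mathcal I}\|_F^2\le9k/4$, so the class is eventually empty if $\zeta<0$.

**Theorem 2** *Under Assumption 3, for either graph, every method with $n=o(k^{3/2}/\mu^2)$ has worst-case success probability tending to zero.*

The next theorem is our main result.

**Theorem 3** *Suppose Assumption 3 holds. Assume the ordinary version of Conjecture 1 if $\alpha\le1/2$, and the partite version otherwise. For either graph and any fixed $\varepsilon>0$, every polynomial-time method with*
$$n\le d^{-\varepsilon}\,k\min\{k,\sqrt d\}/\mu^2$$
*has worst-case success probability tending to zero.*

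**Corollary 1** *Under the assumptions of Theorem 3, polynomial time multiplies the optimal sample size for the covariance graph by $d^{\min\{\alpha,1-\alpha\}/2+o(1)}$. The same holds for the GGM if $3\alpha/2+2\beta\ge2$.*

The difficulty in Theorem 3 is Assumption 2. Suppose healthy–faulty edges have weight $a$ and faulty–faulty edges have weight $b$. When faulty sensors dominate, the least eigenvalue is about $-a^2k/b$ and the row sums over $\mathcal I$ are $ak$. The margin therefore requires $b/a$ to be about $1+\delta$ or more. A planted independent set has $a=b$ on average, and taking $b>a$ would normally expose the healthy sensors by their degrees.

Our construction uses the absolute value in the definition of $\Gamma$. Assumption 2 depends on the first absolute moments of the entries of $\Delta$, whereas noisy data reveal essentially only their low-order polynomial moments. We make the former very different while keeping the latter equal. This moment-matching device comes from $\ell_1$-norm estimation [13, 14].

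### 3.3 A Lower Bound with Few Faulty Sensors

Fix $0<\varepsilon<1/2$, $0<\mu\le1/30$ and $c\ge0$, and let $\delta=d^{-c}$. Let $\mathcal S$ consist of the instances in $\bigcup_k\mathcal M(d,k,\mu,\delta)$ such that:

- at most $d^\varepsilon$ sensors are faulty;
- every $k$-set other than $\mathcal I$ contains distinct $i,j$ with $\Gamma_{ij}\ge\mu/8$;
- the rows of $\Lambda_{\rm A}$ and $\Lambda_{\rm B}$ have $\ell_1$ norm at most 2.

**Theorem 4** *For either graph, exhaustive search succeeds on $\mathcal S$ with probability $1-o(1)$ from $O(\log d)$ samples. Unless NP = RP, no polynomial-time method with $n\le d^{3/2-\varepsilon}/(\delta\mu)^2$ has worst-case success probability at least $1/2$ on $\mathcal S$ for all large $d$.*

For the covariance graph, Theorem 1 matches this lower bound up to a factor $O(d^\varepsilon\log d)$.

The theorem also explains a difference between the two guarantees of [2]. The guarantee for the exact method depends on the objective gap $h$, which is at least $\mu/4$ on $\mathcal S$ regardless of $\delta$. The guarantee for the QP grows as $\delta^{-2}$. Unless NP = RP, every polynomial-time method has to pay this factor.

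Hiding a witness in a signal that only large samples reveal is an idea from learning theory [15, 16]. In our proof, the hidden signal is what makes Assumption 2 true.

## 4 Conclusion

The spectral condition of [2] makes localization easy on the true graph. Under the stated hardness assumptions, it does not let efficient methods reach the optimal sample size. For covariance graphs with a polynomially small healthy set, we determined the exponent of the loss, which peaks at $d^{1/4+o(1)}$ when $k$ is near $\sqrt d$. Matching upper bounds for the GGM with $n<d^2$ are not proved here.

# Supplemental Material

Auxiliary symbols are local to each proof, and the constant $C$ may change from line to line. Distances between laws are in total variation. We use two standard facts [17].

**(F1)** Let $\hat\Sigma$ be the sample covariance of $n$ draws from $\mathcal N(0,\Sigma)$, with $\|\Sigma\|\le2$. For a fixed matrix $A$ and $1\le u\le n$, the Hanson–Wright inequality gives $|\langle A,\hat\Sigma-\Sigma\rangle|\le C\|A\|_F\sqrt{u/n}$ with probability at least $1-2e^{-u}$. If $n\ge d$, then $\|\hat\Sigma-\Sigma\|\le C\sqrt{d/n}$ with probability at least $1-2e^{-d}$.

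**(F2)** A symmetric $m\times m$ matrix whose upper-triangular entries are independent, centered and bounded by $L$ has norm at most $CL\sqrt m$ with probability at least $1-4e^{-m}$.

## A Proof of Theorem 1

Let $z=\mathbf 1_{\mathcal I}$, $E_t=\hat\Delta_t-\Delta$ and $\ell=\log d/n$. We may assume that $d$ is large.

**Noise.** For the covariance graph, (F1) gives
$$|\langle A,E_t\rangle|\le C\|A\|_F\sqrt{u/n} \tag{2}$$
except with probability $Ce^{-u}$. For the GGM, on an event of probability $1-Ce^{-d}$,
$$\hat\Sigma^{-1}-\Lambda=-\Lambda(\hat\Sigma-\Sigma)\Lambda+R,\qquad\|R\|\le Cd/n\le C/\sqrt n .$$
Since $|\langle A,R\rangle|\le\sqrt{\operatorname{rank}A}\,\|A\|_F\|R\|$, (2) also holds on this event whenever $A$ has at most $u$ nonzero rows. Every use of (2) below is of this kind.

With probability $1-C/d$, both errors satisfy $\|E_t\|_{\max}\le\rho:=C\sqrt\ell$. Let $P$ be the 0/1 matrix marking the entries with $|\Delta_{ij}|\le2\rho$. Write $W=W_0+\Xi$, where
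$$\Xi=(P\circ\hat\Delta_2)\circ E_1+(P\circ\Delta)\circ E_2 .$$
On marked entries $W_0=\Gamma\circ\Gamma$, and on the others $W_0=W\ge\Gamma\circ\Gamma/4$. Thus $W_0\ge\Gamma\circ\Gamma/4$ everywhere, and $W_0$ vanishes on $\mathcal I\times\mathcal I$.

Each mask in $\Xi$ is independent of the error it multiplies and has entries bounded by $3\rho$. Applying (2) conditionally bounds $|\langle A,\Xi\rangle|$ by $C\rho\|A\|_F\sqrt{u/n}$. Union bounds then give the following, with probability $1-C/d$.

- **(a)** $\|\Xi\|_{\max}\le C\ell$, directly from the entrywise bounds.
- **(b)** $\|\Xi z\|_\infty\le C\ell\sqrt k$. Take $A=e_jz^\top$ and $u=3\log d$.
- **(c)** $|y^\top\Xi y|\le C\ell\sqrt k\,\|y\|_2^2$ for all $y\in\{0,\pm1\}^d$ with at most $2k$ nonzero entries. Take $A=yy^\top$ and $u=Ck\log d$.
- **(d)** If $n\ge Cd$, then $\|\Xi\|\le C\ell\sqrt d$. Take $A=yy^\top$ over a $1/4$-net of the sphere and $u=Cd$.

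**Signal.** Let $X$ be feasible in (1). Put $r=\sum_{j\in\mathcal J}x_j$ and
$$Y=X-xx^\top+(x-z)(x-z)^\top\succeq0 .$$
The entries of $X$ lie in $[0,1]$, and $\operatorname{tr}Y=\|x-z\|_1=2r$. In particular, $r=0$ forces $X=zz^\top$. By Assumptions 1 and 2,
$$\langle\Gamma,X\rangle=\langle\Gamma,Y\rangle+2x^\top\Gamma z\ge-2\mu r+2(1+\delta)\mu r\ge2\gamma r .$$
The entries of $X$ outside $\mathcal I\times\mathcal I$ sum to at most $2kr$. The Cauchy–Schwarz inequality therefore gives
$$\langle W_0,X-zz^\top\rangle\ge\tfrac14\langle\Gamma\circ\Gamma,X\rangle\ge\gamma^2r/(2k). \tag{3}$$

**Comparison.** We have $\langle\Xi,X-zz^\top\rangle=\langle\Xi,Y\rangle+2(x-z)^\top\Xi z$. We bound its absolute value in three ways.

- If $X=xx^\top$ with $x$ binary, (b) and (c) give $C\ell\sqrt k\,r$.
- For any feasible $X$, (b) and (d) give $C\ell\sqrt d\,r$. We use this when $k\ge\sqrt d$, in which case $n\ge Cd$.
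- For any feasible $X$, (a) gives $C\ell kr$. Indeed, $X$ and $zz^\top$ both have entry sum $k^2$, so their entrywise $\ell_1$ distance is at most $4kr$.

At the stated sample sizes, (3) yields $\langle W,X-zz^\top\rangle\ge\gamma^2r/(4k)$ for all candidates of the respective method. This proves both claims. It also shows that solving (1) to additive accuracy $\gamma^2/(16k)$ suffices.

**Unknown $k$.** Use half of the data to compute one candidate of each size, and recompute $W$ from the other half. As in (b), $\|\Xi\mathbf 1_{\mathcal K}\|_\infty\le C_0\ell\sqrt{|\mathcal K|}$ for all candidates $\mathcal K$, with a universal $C_0$. Return the largest candidate satisfying $(W\mathbf 1_{\mathcal K})_j\le C_0\ell\sqrt{|\mathcal K|}$ for every $j\in\mathcal K$. The set $\mathcal I$ passes this test.

Suppose $|\mathcal K|=k'>k$, and put $y=\mathbf 1_{\mathcal K}$, $r=|\mathcal K\cap\mathcal J|$ and $t=k/k'$. Then $\|ty-z\|_2^2\le2tr$. Expanding $(ty-z)^\top(\Gamma+\mu I)(ty-z)\ge0$ gives $y^\top\Gamma y\ge2\gamma r/t$.

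Since $y^\top\Gamma y\le2\sum_{j\in\mathcal K\cap\mathcal J}(\Gamma y)_j$, some $j\in\mathcal K$ has $(\Gamma y)_j\ge\gamma k'/k$. Hence $(W_0y)_j\ge\gamma^2k'/(4k^2)>2C_0\ell\sqrt{k'}$, and $\mathcal K$ fails the test. ∎

## B Three Lemmas

The first lemma turns noisy matrix entries into Gaussian samples. Reductions of this type for rank-one signals appear in [18] and are reviewed in [19]. We need arbitrary signals, and we must preserve the zero block exactly.

**Lemma 1** *Fix $c>0$. Let $\Delta$ be symmetric with zero diagonal and $\|\Delta\|\le d^{-c}$, and let $\mathcal A$ be a set of $d_0$ indices. Suppose we know $\Delta$ outside $\mathcal A\times\mathcal A$ and observe independent $\mathcal N(\Delta_{ij},\kappa^2)$ variables for $i<j$ in $\mathcal A$. If $n\le d^{1/c}$ and $\kappa^2(n+d_0)\to0$, then in polynomial time we can generate data within $o(1)$ of $\mathcal N(0,I+\Delta)^{\otimes n}$, uniformly in $\Delta$. The same holds for $\mathcal N(0,(I+\Delta)^{-1})^{\otimes n}$.*

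*Proof.* Let $f(x)$ be $1+x$ or $1/(1+x)$. Fix an integer $T\ge1$ with $nd^{1-2c(T+1)}\to0$. For coefficients $p_0,\dots,p_T$, put $P_s(x)=\sum_{t\ge s}p_tx^{t-s}$. We first choose these coefficients and $\sigma\in(0,1]$ so that
$$P_0(x)^2+\sigma^2\sum_{s=1}^TP_s(x)^2\equiv f(x)\pmod{x^{T+1}} . \tag{4}$$
At $\sigma=0$, the Taylor polynomial of $\sqrt f$ is a solution. There the derivative in the coefficients is multiplication by $2P_0$ modulo $x^{T+1}$, which is invertible because $P_0(0)=1$. The implicit function theorem gives a solution for some $\sigma>0$. These constants do not depend on $d$.

An observation $y\sim\mathcal N(\theta,\kappa^2)$ yields $2T$ independent $\mathcal N(\theta,\kappa_1^2)$ variables, where $\kappa_1^2=2T\kappa^2$. To obtain them, draw i.i.d. $g_l\sim\mathcal N(0,\kappa_1^2)$ and take $y+g_l-\bar g$. Using fresh noise on the diagonal, we get independent matrices $\Delta+\kappa_1G_t$ for $t=1,\dots,T$. Each $G_t$ has i.i.d. standard normal entries on $\mathcal A\times\mathcal A$ and zeros elsewhere.

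Let $U_0$ be a standard Gaussian $d\times n$ matrix. Given $U_{t-1}$, let $V$ consist of its rows in $\mathcal A$, and set
$$U_t=(\Delta+\kappa_1G_t)U_{t-1}+H_t .$$
The rows of $H_t$ are independent centered Gaussian vectors. Their covariance is $\sigma^2I_n-\kappa_1^2V^\top V$ for rows in $\mathcal A$ and $\sigma^2I_n$ for the others. We abort if the former matrix is not positive semidefinite.

Given the past, $\kappa_1G_tU_{t-1}+H_t$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. Until it aborts, the process therefore agrees with $U_t=\Delta U_{t-1}+\sigma Z_t$, where the $Z_t$ are independent standard Gaussian matrices. In the latter process the columns are i.i.d. with covariance at most $2I$. Hence $\mathbb E\|V\|\le C\sqrt{n+d_0}$, and aborting has probability $o(1)$.

Output the columns of
$$\sum_tp_tU_t=P_0(\Delta)U_0+\sigma\sum_{s\ge1}P_s(\Delta)Z_s .$$
By (4), they are i.i.d. Gaussian with covariance within $O(\|\Delta\|^{T+1})$ of $f(\Delta)$ in operator norm. The Kullback–Leibler divergence from the target is $O(nd\|\Delta\|^{2T+2})=o(1)$. ∎

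The second lemma completes a small instance to a member of $\mathcal M$. Under Assumption 3, for $k/3\le k_0\le k$, put
$$H=8(1+\delta),\qquad a=2(1+\delta)\mu/k_0,\qquad b=Ha . \tag{5}$$
Let $\mathcal A=\mathcal I_0\sqcup\mathcal J_0$, with $|\mathcal I_0|=k_0$ and $|\mathcal A|=o(d)$. Let $M$ be the matrix on $\mathcal A$ that equals $0$ on $\mathcal I_0\times\mathcal I_0$, $b$ on $\mathcal J_0\times\mathcal J_0$, and $a$ elsewhere.

**Lemma 2** *Let $\Delta_{\mathcal A\mathcal A}$ be a random symmetric matrix that vanishes on the diagonal and on $\mathcal I_0\times\mathcal I_0$. Suppose its upper-triangular entries are independent, centered and bounded by $O(a)$. Suppose also that, with probability $1-o(1)$,*
$$\|\Gamma_{\mathcal A\mathcal A}-M\|=o(\mu),\qquad\min_{j\in\mathcal J_0}\sum_{i\in\mathcal I_0}\Gamma_{ji}\ge(1+\delta)\mu . \tag{6}$$
*Add $k-k_0$ sensors with zero rows, and call the remaining sensors $\mathcal P$. With independent uniform signs, put $\Delta_{ij}=\pm a$ between $\mathcal P$ and $\mathcal A$, and $\Delta_{ij}=\pm b$ between distinct members of $\mathcal P$.*

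*Then, with probability $1-o(1)$, $\|\Delta\|=O(d^{-\zeta})$ and $(I,I+\Delta)\in\mathcal M(d,k,\mu,\delta)$ with faulty set $\mathcal J_0\cup\mathcal P$.*

The added entries can be generated without knowing $\mathcal I_0$.

*Proof.* By (F2), $\|\Delta\|=O(\mu\sqrt d/k)=O(d^{-\zeta})$. Each row in $\mathcal P$ has sum $2(1+\delta)\mu$ over the healthy set. It remains to bound $\lambda_{\min}(\Gamma)$.

Let $x$ be a unit vector, and let $s,t,p$ be its coordinate sums over $\mathcal I_0,\mathcal J_0,\mathcal P$. Using $a\le b=o(\mu)$ and $s^2\le k_0$,
$$\begin{aligned}x^\top\Gamma x&\ge2as(t+p)+bt^2+2atp+bp^2-o(\mu)\\&\ge2as(t+p)+\tfrac b2(t+p)^2-o(\mu)\\&\ge-2a^2k_0/b-o(\mu)=-\mu/2-o(\mu).\qquad∎\end{aligned}$$

The third lemma is a multiplicative form of the moment matching in [13, 14].

**Lemma 3** *For any integer $q\ge1$ and any $L>0$, there are finitely supported symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with the following properties. Each has mass at least $1/2$ at zero, their moments agree through order $2q+1$, and their first absolute moments satisfy $m_1\ge Lm_0>0$.*

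*Proof.* Let $L_0,\dots,L_q$ be the Lagrange polynomials for the nodes $l/q$. For $0<t<1/q$, let $\sigma$ be the signed measure with mass $1$ at $t$ and mass $-L_l(t)$ at $l/q$. It annihilates polynomials of degree at most $q$. Its positive and negative parts $\sigma_\pm$ therefore have equal mass and equal moments through order $q$.

As $t\to0$, $L_l(t)=O(t)$ for $l\ge1$. Thus $\int\sqrt x\,d\sigma_+\ge\sqrt t$ and $\int\sqrt x\,d\sigma_-=O(t)$. The latter integral is positive because the first moments agree.

Take $t$ small and normalize $\sigma_-$ and $\sigma_+$. Map $x$ to $\pm\sqrt x$ with a uniform sign, and mix each law equally with the point mass at zero. This gives $\nu_0$ and $\nu_1$, respectively. ∎

## C Proof of Theorem 2

Take $k_0=k$, $|\mathcal A|=k+1$ and $\mathcal J_0=\{j\}$, with $j$ uniform in $\mathcal A$. Put $\Delta_{ij}=\pm a$ for $i\in\mathcal I_0$, with independent signs. The matrix $\Gamma_{\mathcal A\mathcal A}-M$ has a single nonzero entry, of size $b=o(\mu)$, so Lemma 2 applies.

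Since $n+k=o(k^{3/2}/\mu^2)$, we can choose $\kappa$ with $\kappa^2(n+k+1)\to0$ and $ka^4/\kappa^4\to0$. Observe the entries in $\mathcal A$ with noise variance $\kappa^2$. Given $j$, the $\chi^2$ divergence of these observations from pure noise is $\cosh(a^2/\kappa^2)^k-1=o(1)$. No procedure can therefore find $j$ with probability above $1/(k+1)+o(1)$.

By Lemmas 1 and 2, a localization method with worst-case success probability $p$ would find $j$ with probability at least $p-o(1)$. Hence $p\to0$. ∎

## D Proof of Theorem 3

We turn a localization method into a planted clique test. Step 1 uses the Gaussianization of [6, 10] and a version of the Bernoulli rotations of [9].

**Parameters.** Let $\eta=\min\{\varepsilon,\alpha,1-\alpha,\zeta\}/5$ and
$$D=\min\{k^2,d\},\qquad K=\lfloor\sqrt D\,d^{-2\eta}\rfloor,\qquad N=K\lfloor\sqrt D\,d^{\eta}\rfloor .$$
Then $N\asymp Dd^{-\eta}$ is polynomially related to $d$, and $K^2/N\asymp d^{-3\eta}$. Conjecture 1 thus applies to $(N,K)$.

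Let $Q=3^r$ be the largest power of three with $k_0:=KQ/3\le k$. Then $k_0>k/3$ and $Q\asymp k/K$. Since $D/k\gtrsim d^{5\eta}$, we have $Q=o(N/K)$.

Divide each of the $K$ parts into $\lceil(N/K)/(Q-1)\rceil$ *blocks* of at most $Q-1$ vertices. In the partite version, no block contains two clique vertices. In the ordinary version with $\alpha\le1/2$, use any equal partition. Then $Q\asymp d^{2\eta}$, and a block contains two clique vertices with total probability $O(K^2Q/N)=O(d^{-\eta})$. Under $H_1$ we condition on a clique for which this does not happen.

**Step 1: a Gaussian matrix.** Let $\tau=1/\log d$, and let $\varphi$ be the standard normal density. Replace each edge by a draw from $\varphi(\cdot-\tau)$. Replace each non-edge by a draw from the normalized positive part of $2\varphi-\varphi(\cdot-\tau)$.

The negative part lies beyond $(\log2)/\tau$ and has mass $d^{-\omega(1)}$. Up to a total error $o(1)$, the entries are therefore independent Gaussians with unit variance. Their mean is $\tau$ inside the clique and $0$ elsewhere.

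Label the vertices of each block by distinct nonzero vectors $y\in\mathbb F_3^r$. Give the block $Q$ sensors, indexed by $x\in\mathbb F_3^r$. All these sensors together form $\mathcal A$, of size $d_0=O(N)=o(d)$. For each block, define
$$R_{xy}=Q^{-1/2}\cos(2\pi\langle x,y\rangle/3).$$
This is the real part of a submatrix of a unitary matrix, so $\|R\|\le1$.

Let $G$ be the Gaussian matrix between two distinct blocks with matrices $R,R'$. Replace it by $RGR'^\top$ plus independent Gaussian noise of covariance $I-RR^\top\otimes R'R'^\top$. For pairs of sensors in different blocks, this yields independent variables
$$Z_{ij}\sim\mathcal N(\theta v_iv_j,1),\qquad\theta=\tau/Q .$$
Here $v=0$ on blocks without a clique vertex, and hence everywhere under $H_0$. On a block with a clique vertex, $v=1$ on exactly one third of the sensors and $v=-1/2$ on the rest. Under $H_1$, the set $\mathcal I_0=\{i:v_i=1\}$ thus has size $k_0$.

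**Step 2: a zero block.** Put $w^2=d^{-\eta}/Q$. Take $\nu_0,\nu_1$ from Lemma 3 with $q=\lceil3/\eta\rceil$ and $L=4H$. Let $f_l$ be the density of $w\xi+\mathcal N(0,1)$ for $\xi\sim\nu_l$. Let $g(t)=\mathbb E\operatorname{sign}(\mathcal N(t,1))$, so that $g(t)\sim\sqrt{2/\pi}\,t$ as $t\to0$.

For sensors in the same block, draw $Y_{ij}$ from $\varphi$. For sensors in different blocks, draw $Y_{ij}$ from the normalized positive part of
$$\varphi+\Big(1-\frac{\operatorname{sign}Z_{ij}}{g(\theta)}\Big)(f_0-\varphi). \tag{7}$$
This function integrates to one. For $|y|\le\log d$,
$$|f_0(y)/\varphi(y)-1|=\big|\mathbb E\cosh(w\xi y)e^{-w^2\xi^2/2}-1\big|=O(w^2\log^2d).$$
As $w^2/g(\theta)=O(d^{-\eta}\log d)$, (7) is positive on this interval. Its negative mass outside the interval is $d^{-\omega(1)}$.

Under $H_1$, up to a total error $o(1)$, the $Y_{ij}$ for different blocks are therefore independent with densities
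$$(1-\omega_{ij})\varphi+\omega_{ij}f_0,\qquad\omega_{ij}=1-g(\theta v_iv_j)/g(\theta).$$
On $\mathcal I_0\times\mathcal I_0$, $\omega_{ij}=0$ exactly. Elsewhere $v_iv_j\in\{1/4,0,-1/2\}$, so $\omega_{ij}\in[1/2,2]$ for large $d$.

**Step 3: the spectral condition.** This step is part of the analysis only. Expansion in Hermite polynomials gives
$$\int\frac{(f_1-f_0)^2}{\varphi}=\sum_{l>2q+1}\frac{w^{2l}}{l!}\big(\mathbb E_{\nu_1}\xi^l-\mathbb E_{\nu_0}\xi^l\big)^2=O(w^{4q+4}),$$
so $\|f_1-f_0\|_1=O(d^{-3})$. At a total cost $o(1)$, we may thus replace $f_0$ in each entry by any mixture of $f_0$ and $f_1$. The mixture may depend on the clique.

Accordingly, regard $Y_{ij}$ as $w\xi_{ij}+\mathcal N(0,1)$, where the $\xi_{ij}$ are independent with laws
$$(1-\omega_{ij})\nu_*+\omega_{ij}\big((1-\lambda_{ij})\nu_0+\lambda_{ij}\nu_1\big).$$
Here $\nu_*$ is the point mass at zero, and we set $\xi_{ij}=0$ within blocks. These are probability laws because $\omega_{ij}\le2$ and both $\nu_0$ and $\nu_1$ have mass at least $1/2$ at zero.

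When $\omega_{ij}\in[1/2,2]$, varying $\lambda_{ij}\in[0,1]$ gives every value of $\mathbb E|\xi_{ij}|$ in $[2m_0,m_1/2]\supseteq[2m_0,2Hm_0]$. Choose the value $2m_0$ if exactly one endpoint lies in $\mathcal I_0$, and $2Hm_0$ if neither does. With $a$ from (5), put
$$\kappa=\frac{a}{2m_0w},\qquad\Delta_{ij}=\kappa w\xi_{ij} .$$
Then $\kappa Y_{ij}$ is an observation of $\Delta_{ij}$ with noise variance $\kappa^2$. The entries $\Delta_{ij}$ are independent, centered and $O(a)$, and they vanish on $\mathcal I_0\times\mathcal I_0$.

The matrix $\mathbb E\Gamma_{\mathcal A\mathcal A}$ equals $M$ except on the diagonal $Q\times Q$ blocks. By (F2), with probability $1-o(1)$,
$$\|\Gamma_{\mathcal A\mathcal A}-M\|\le Qb+O(a\sqrt{d_0})=O(\mu/K+\mu d^{-\eta/2})=o(\mu).$$
Each row in $\mathcal J_0$ has expected sum at least $(k_0-Q)a$ over $\mathcal I_0$. By Hoeffding's inequality, all these sums exceed $ak_0/2=(1+\delta)\mu$ with probability $1-de^{-\Omega(k)}$. This proves (6), so Lemma 2 applies.

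**Step 4: the samples.** We have $\kappa^{-2}\asymp k^2w^2/\mu^2\asymp d^{-3\eta}k\sqrt D/\mu^2$. Since $\mu\le1$,
$$\kappa^2n=O(d^{3\eta-\varepsilon}),\qquad\kappa^2d_0=O(d^{2\eta}\mu^2\sqrt D/k)=O(d^{2\eta-\zeta}).$$
Both tend to zero.

Generate the added entries of Lemma 2, and apply Lemma 1 to $\kappa Y$ to produce the target dataset. Draw the reference dataset from $\mathcal N(0,I)$. Run the localization method for its polynomial time bound, and let $\mathcal T$ be the part of its output in $\mathcal A$. If anything aborts, put $\mathcal T=\emptyset$.

If the worst-case success probability of the method is $p$, then under $H_1$ we have $\mathcal T=\mathcal I_0$ with probability at least $p-o(1)$.

**Step 5: the test.** Declare $H_1$ if $|\mathcal T|=k_0$ and the average of $Z_{ij}$, over the pairs of $\mathcal T$ in different blocks, is at least $\theta/2$. Every $k_0$-set has at least $k_0(k_0-Q)/2\ge k_0^2/4$ such pairs. Moreover,
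$$\theta^2k_0\asymp\frac{Dd^{-4\eta}}{k\log^2d}\gtrsim\frac{d^\eta}{\log^2d}.$$
Under $H_0$, the probability that any $k_0$-set passes is at most $d^{k_0}e^{-\theta^2k_0^2/32}+o(1)=o(1)$. Under $H_1$, the set $\mathcal I_0$ passes with probability $1-o(1)$.

The error probabilities of this polynomial-time test thus sum to at most $1-p+o(1)$. Conjecture 1 forces $p\to0$. ∎

## E Proof of Theorem 4

**Upper bound.** With probability $1-o(1)$, both sample covariances have entrywise error at most $\rho=C\sqrt{\log d/n}$.

For the GGM, following [20], take any $\hat\Lambda$ whose columns have $\ell_1$ norm at most 2 and which satisfies $\|\hat\Sigma\hat\Lambda-I\|_{\max}\le2\rho$. The true matrix is feasible, and
$$\|\hat\Lambda-\Lambda\|_{\max}=\|\Lambda(\Sigma\hat\Lambda-I)\|_{\max}\le8\rho .$$
For either graph, $O(\log d)$ samples therefore give $\|\hat\Delta-\Delta\|_{\max}<\mu/16$. Then $\mathcal I$ is the only $k$-set containing no pair with $|\hat\Delta_{ij}|\ge\mu/16$.

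**A hard core.** By [21], unless NP = RP, no randomized polynomial-time algorithm finds, with probability at least $1/3$, the solution of every uniquely satisfiable 3-CNF formula. Take such a formula with $q$ clauses, each on three distinct variables.

Arrange the occurrences of each variable in a directed cycle, allowing loops. Create one element for each clause and two elements $e_0,e_1$ for each arc $e$. There are $7q$ elements in total.

For each clause and each of its seven satisfying assignments, form a set of seven elements. The set contains the clause element. For each of the three occurrences, with value $s$, outgoing arc $e$ and incoming arc $e'$, it also contains $e_s$ and $e'_{1-s}$.

A pairwise disjoint family has at most one set per clause. Sets chosen at the two ends of an arc avoid each other on that arc exactly when their values agree. Hence there is exactly one family of $q$ pairwise disjoint sets. It encodes the solution and covers every element.

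Index $7q$ core sensors by these sets. Put $\mu_0=(1-\delta/8)\mu$, and let
$$(\Gamma_0)_{ST}=\mu_0|S\cap T|/7\quad(S\ne T),$$
with zero diagonal. This matrix has the following properties.

- $\Gamma_0+\mu_0I$ is a Gram matrix, so $\lambda_{\min}(\Gamma_0)\ge-\mu_0$.
- Each non-solution row has sum exactly $\mu_0$ over the solution sets.
- Each nonzero entry is at least $\mu/8$.
- Each row has sum at most $13\mu$, because an element lies in at most 14 sets.

**A hidden margin.** Let $d=\lceil(7q)^{1/\varepsilon}\rceil$, and add $p=d-7q$ sensors. The healthy set consists of these sensors and the $q$ solution sets. Note that $\gamma=\delta\mu$.

Let $F$ be a $7q\times p$ matrix whose solution rows vanish. Its other entries are independent and uniform on $\pm w$, where $w=2\gamma/p$. Then $\|F\|_F^2=24\gamma^2q/p=o(\gamma^2)$. Set
$$\Lambda_{\rm A}=I,\qquad\Lambda_{\rm B}=\begin{pmatrix}B&F\\F^\top&I\end{pmatrix},\qquad B=I+\Gamma_0 .$$
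For large $q$ we have $\lambda_{\min}(\Gamma)\ge-\mu_0-\|F\|_F>-\mu$. Each faulty row has sum $\mu_0+2\gamma\ge(1+\delta)\mu$ over the healthy set. All rows of $\Gamma$ have sum at most $15\mu\le1/2$, which gives the required bounds on eigenvalues and $\ell_1$ norms.

Any set of size $k=p+q$ contains at least $q$ core sensors. Unless it is the healthy set, two of them correspond to intersecting sets. The instance therefore lies in $\mathcal S$ for every $F$.

**The margin is invisible.** Let $P_F$ be the law of the target dataset, and let $P_0$ be this law with $F=0$. We show that $\mathbb E_FP_F$ is within $o(1)$ of $P_0$. Whitening with respect to $P_0$ replaces $\Lambda_{\rm B}$ by $I+E$, where
$$E=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad G=B^{-1/2}F .$$
The bound on $n$ gives
$$n\|F\|_F^4=O(d^{\varepsilon-1/2}),\qquad n^2w^2\|F\|_F^2=O(d^{-\varepsilon}).$$
Consider the covariance graph, and let $F'$ be an independent copy of $F$. Gaussian integration gives
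$$\begin{aligned}1+\chi^2(\mathbb E_FP_F\,\|\,P_0)&=\mathbb E\det(I-EE')^{-n/2}=\mathbb E\det(I-GG'^\top)^{-n}\\&\le e^{O(n\|F\|_F^4)}\,\mathbb E\,e^{n\langle B^{-1}F,F'\rangle}\\&\le\exp\big(o(1)+2n^2w^2\|F\|_F^2\big)=1+o(1).\end{aligned}$$
The last inequality uses $\cosh t\le e^{t^2/2}$ and $\|B^{-1}\|\le2$.

For the GGM, the whitened covariance $(I+E)^{-1}$ is within $O(\|F\|_F^2)$ of $I-E$ in Frobenius norm. Replacing it by $I-E$ costs $O(n\|F\|_F^4)=o(1)$ in Kullback–Leibler divergence. Since $-E$ and $E$ have the same law, the preceding bound applies again.

**The reduction.** The law $P_0$ is computable from the formula without its solution. It can be sampled in polynomial time to the required precision, with error $o(1)$.

Suppose a polynomial-time method succeeds with probability at least $1/2$ on $\mathcal S$. Run it with reference data from $\mathcal N(0,I)$ and target data from $P_0$. It returns the healthy set, and hence the satisfying assignment, with probability at least $1/2-o(1)$. This implies NP = RP. ∎
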